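# The Optimal Competitive Ratio of Utility-based Communication Is $m\log_2\ln(1/\epsilon)+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In utility-based communication, a node knows its gradient as a function of the noise, its neighbors know the noise distributions, and each side stays silent while its data pass a local test. We ask how many transmissions are lost because the tests must be chosen before the data are seen. For gradients that depend on $m$ moments of each distribution, we devise a policy that has error $C\epsilon$, for any fixed $C>1$, and uses at most $m\log_2\ln(1/\epsilon)+O(1)$ times as many transmissions as the best tests of error $\epsilon$ chosen in hindsight. No deterministic protocol does better, including in the leading constant, and randomization gains at most a factor of three in the leading term. For a fixed number of neighbors, the additive term is polynomial in $m$ if and only if $C=\Omega(\sqrt m)$. The policy bisects between two convex bodies, using a balancing transformation.

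## I. Introduction

We consider a network that tracks the solution of a time-varying stochastic program
$$
\operatorname*{minimize}_{x\in X_k}\ \mathbb E_{\omega,k}\Big[\sum_{i}\sum_{j\in N_i\cup\{i\}} f_{i,k,j}(x,\omega_j)\Big].
$$
Here $k$ is the discrete time and $N_i$ is the neighborhood of node $i$. Only node $i$ knows $f_{i,k,j}$, and only node $j$ knows the current probability density function (PDF) of $\omega_j$. The error caused by an outdated PDF therefore depends on data held at both ends of a link, and neither end can evaluate it.

Simonetto, Kester, and Leus [1] resolved this with a two-sided trigger. Node $j$ resends its PDF if it has moved by more than a threshold $\nu$, or if its effect on the last received gradient is large. Node $i$ resends its gradient if it has moved by more than a threshold proportional to $1/\nu$. They proved that this guarantees a prescribed accuracy, and they observed savings in simulation.

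In such a scheme, tolerance given to one end is taken from the other. The best division depends on the direction of the changes, on the link, and on the future. Our question is how close an online policy can come to the best division in hindsight.

Local tests of this kind are called safe zones or filters in distributed monitoring. They have been designed for general threshold functions [2] and for joins [3], and the width of a scalar zone is adapted in [4]. Yi and Zhang [5] gave competitive bounds for tracking a vector seen by one observer, in a norm known in advance. In our problem the relevant norm is set by the other party and changes with time.

The closest work is that of Mäcker, Malatyali, and Meyer auf der Heide [6] on monitoring the largest of several scalar streams. They compare against the best offline filters, and obtain a doubly logarithmic dependence on the range by bisecting a threshold on a logarithmic scale. We borrow this type of benchmark, and for $m=1$ our search is essentially theirs. For $m>1$ the unknown threshold becomes a convex body of unknown shape and orientation. Online coresets [7] can approximate such a body from one side, but their number of updates is logarithmic in the range.

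**Contributions.** First, we give a policy with competitive ratio $m\log_2\ln(1/\epsilon)+H$, where $H$ depends neither on $\epsilon$ nor on the dimension of $x$. Each moment thus costs one scalar bisection, even though the benchmark may use zones of any shape and may move its error budget among the links. For comparison, fixed thresholds have an infinite ratio, and the one-sided version of our policy has a ratio of order at least $m\ln(1/\epsilon)$.

Second, we prove a matching lower bound for all deterministic protocols. We also show that $\sqrt m$ is the order of slack at which the additive term becomes polynomial. To our knowledge, these are the first competitive bounds for this two-sided problem.

Several tools are classical: determinant-maximizing designs [8], balancing transformations [9], rank-one determinant updates [10], and tensor powers as used by Barvinok [11]. A potential with one volume term per scale appears in contextual search [12], where the unknown is a vector. The main new step is Lemma 2 together with the integral in Lemma 3, which charges each informative message exactly $\ln 2$, whatever its direction.

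**Organization.** Section II states the two problems. Section III answers the first with Algorithm 1 and Theorem 1, and Section IV answers the second with Theorem 2. Section V works through three examples. The proofs are in Section VI.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the unit ball of $\mathbb R^m$, $e_i$ for coordinate vectors, and $t_+=\max\{t,0\}$. Sums of sets are Minkowski sums. The radius of the smallest ball containing a set $Y$ is $\operatorname{rad}(Y)$. For a compact set $K$, we put $\mathcal M(K)=\operatorname{conv}\{aa^\top:a\in K\}$. Throughout, $0<\epsilon\le 1/e$ and $\Lambda=\ln(1/\epsilon)$.

## II. Assumptions and Problem Statement

The accuracy requirement in [1] is imposed node by node. We therefore fix one node, drop its index, and label its neighbors $j=1,\dots,\Delta$. Let $h_{j,k}(\omega_j)\in\mathbb R^d$ be the gradient of its $j$th cost term at the current iterate.

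**Assumption 1** *(Finitely many moments).* There are fixed, known maps $\phi_j$ with values in $\mathbb R^m$ such that
$$
h_{j,k}(\omega_j)=h^0_{j,k}+A_{j,k}\phi_j(\omega_j).
$$
At time $k$, the node observes $h^0_{j,k}$ and $A_{j,k}\in\mathbb R^{d\times m}$, while neighbor $j$ observes $b_{j,k}=\mathbb E_{\omega_j,k}[\phi_j(\omega_j)]$.

**Assumption 2** *(Bounded data).* We have $\|A_{j,k}\|\le1$ and $\|b_{j,k}\|\le1$. The input is otherwise an arbitrary finite sequence.

**Assumption 3** *(Communication).* Either end of link $j$ may start an *exchange* at time $k$. It is reliable, two-way, and completed within the time step. The cost of a run is the number of pairs $(j,k)$ with an exchange.

Assumption 1 covers costs that are polynomial in the noise, with arbitrary PDFs. For instance, a cost quadratic in a scalar noise has $m=2$. Assumption 2 fixes the units of $\epsilon$. Every such input arises from a strongly convex program: take the cost terms $\frac12\|x\|^2+x^\top A_{j,k}\omega_j$, with $\omega_j$ uniform on $b_{j,k}+\mathbb B$.

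The part of the expected gradient that the node cannot compute alone is
$$
g_k=\sum_{j=1}^\Delta A_{j,k}b_{j,k}.
$$
An *online policy* is any deterministic protocol in which each party acts on its own past and present observations and on the messages it has received. It has *accuracy* $\delta$ if the node's output satisfies $\|\tilde g_k-g_k\|\le\delta$ at all times, on all inputs.

With a utility-based trigger, the silence of neighbor $j$ tells the node that $b_{j,k}$ lies in a set agreed at their last exchange. Accordingly, a *zone schedule* for a given input is a family of sets $\mathcal Z_{j,k}\subseteq\mathbb R^m$ such that, at every time,
$$
b_{j,k}\in\mathcal Z_{j,k}\ \text{ for all } j,\qquad \operatorname{rad}\Big(\sum_j A_{j,k}\mathcal Z_{j,k}\Big)\le\epsilon. \tag{1}
$$
Its cost is $\Delta$, for the initial zones, plus the number of pairs $(j,k)$ with $\mathcal Z_{j,k}\ne\mathcal Z_{j,k-1}$. Let $\mathrm{OPT}$ be the least cost of a zone schedule chosen with knowledge of the whole input.

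This benchmark includes the policy of [1] with its thresholds retuned in hindsight at each exchange: the zone consists of the moment vectors of the PDFs that pass the neighbor's tests. Some restriction on the benchmark is necessary, since an unrestricted protocol could have the input built in and let silence mean "as predicted".

For a slack $C\ge 1$, let $\rho$ be the infimum of the numbers $R$ for which some online policy of accuracy $C\epsilon$ costs at most $R\cdot\mathrm{OPT}$ plus a constant independent of the input.

**Problem 1.** For each $C>1$, construct an online policy of accuracy $C\epsilon$ whose cost is a small multiple of $\mathrm{OPT}$.

**Problem 2.** Determine how small $\rho$ can be, in terms of $\epsilon$, $m$, and $C$.

## III. Proposed Approach for Problem 1

Set
$$
\tau=\frac{C-1}{\Delta},\qquad \kappa=\max\Big\{15,\frac\tau2\Big\},\qquad \theta=\frac\tau\kappa\in(0,2],\qquad c=\ln\frac{8m^2}{\theta}.
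$$

The two ends of a link share a finite set $\mathcal A$ of transmitted matrices and a finite set $\mathcal B$ of transmitted moment vectors. We call these sets *compatible* if $\|A(b-b')\|\le2\epsilon$ for all $A\in\mathcal A$ and $b,b'\in\mathcal B$. For compatible sets, define
$$
K=\epsilon\mathbb B\cup\{A^\top u: A\in\mathcal A,\ \|u\|\le1\},\qquad
L=\mathbb B\cup\Big\{\frac{b-b'}{2\epsilon}:b,b'\in\mathcal B\Big\}.
$$
The set $L$ records how much room the neighbor has needed. The polar of $K$ records how much room the node can still grant.

Let $S_*$ and $T_*$ maximize the determinant over $\mathcal M(K)$ and $\mathcal M(L)$, respectively. Both are positive definite. By a common rule, the two ends choose a matrix $Q$ such that
$$
QS_*Q^\top=Q^{-\top}T_*Q^{-1}=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)\succ0. \tag{2}
$$
Explicitly, if $S_*^{1/2}T_*S_*^{1/2}=V\Sigma^2V^\top$ with $V$ orthogonal, one can take $Q=\Sigma^{1/2}V^\top S_*^{-1/2}$.

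A small $\sigma_i$ marks a direction in which the right tolerance is still very uncertain. Let $U=\{i:\sigma_i\le e^{-4c}\}$. Writing $\bar a=Qa$ and $\check z=Q^{-\top}z$, so that $a^\top z=\bar a^\top\check z$, define
$$
|a|_{\rm R}^2=\sum_{i\in U}\bar a_i^2,\qquad |z|_{\rm S}^2=\sum_{i\in U}\check z_i^2,
$$
$$
Z=\{z:\ |a^\top z|\le1\text{ for all }a\in K,\ \text{ and } |z|_{\rm S}\le1\}. \tag{3}
$$
The first condition in (3) tests a change of PDF against all stored gradients. The second takes the place of the threshold $\nu$ of [1]. Each link also keeps a subset $\mathcal P\subseteq\mathcal B$, which is used to share the error budget among the links.

---

**Algorithm 1: Balanced utility-based communication**

At $k=1$, exchange on every link, set $\mathcal A_j=\{A_{j,1}\}$ and $\mathcal B_j=\mathcal P_j=\{b_{j,1}\}$, compute $Z_j$, and output $g_1$. For $k\ge2$:

1. Link $j$ *fires* if either of the following holds:
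   - (S), checked by the neighbor: $b_{j,k}\notin\mathcal P_j+\theta\epsilon Z_j$;
   - (R), checked by the node: $\|A_{j,k}z\|>\kappa$ for some $z\in Z_j$.
2. On each link that fires, swap $A_{j,k}$ and $b_{j,k}$. Add the former to $\mathcal A_j$, and the latter to $\mathcal B_j$ and $\mathcal P_j$. If $\mathcal A_j$ and $\mathcal B_j$ are now incompatible, reset all three sets to the current data. Recompute $Z_j$.
3. If $\operatorname{rad}(\sum_jA_{j,k}\mathcal P_j)>\epsilon$, perform step 2 on the remaining links, and set $\mathcal P_j=\{b_{j,k}\}$ on all links.
4. Output the center $\tilde g_k$ of the smallest ball containing $\sum_jA_{j,k}\mathcal P_j$.

---

To state the guarantee, put
$$
q=\frac{\kappa-1}2,\qquad r=\Big\lceil\frac{49m}{q^2}\Big\rceil,\qquad D=\binom{m+r-1}{r},\qquad
\Pi=\begin{cases}(1+4/\theta)^m,&\theta<2,\\0,&\theta=2.\end{cases}
$$

**Theorem 1.** *Under Assumptions 1–3, for every $C>1$, Algorithm 1 has accuracy $C\epsilon$, and on every input its cost is at most*
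$$
\big(m\log_2\ln(1/\epsilon)+H\big)\,\mathrm{OPT},\qquad H=6m+8crD+(\Delta+1)(1+\Pi).
$$
*With absolute implied constants,*
$$
H\le\begin{cases}
\Delta\,(O(1)/\tau)^m,&\tau\le1,\\
O(\Delta+m\ln 2m)\,\exp\!\big(O(m\ln(2\tau)/\tau^2)\big),&\tau\ge1,\\
O(\Delta+m\ln 2m),&\tau\ge30\sqrt m.
\end{cases} \tag{4}
$$

**Remark 1.** The center in step 4 lies in $\sum_jA_{j,k}\operatorname{conv}\mathcal P_j$. The output is therefore an expected gradient under mixtures of the PDFs whose moments were transmitted. Taking $C\epsilon$ equal to the gradient tolerance of [1, Theorem 2] gives the same accuracy guarantee as there.

**Remark 2.** Theorem 1 holds for each input separately, so the matrices may depend on earlier outputs, as they do inside a gradient method. In that case $\mathrm{OPT}$ refers to the realized input.

## IV. Proposed Approach for Problem 2

The lower bound makes a policy pay first for $m$ separate bisections, and then for every member of a family of nearly orthogonal directions. For $\gamma>1$, let $N(m,\gamma)$ be the largest number of unit vectors in $\mathbb R^m$ whose pairwise inner products are at most $1/\gamma$ in absolute value.

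**Theorem 2.** *Let $m,d,\Delta\ge1$, $\gamma>C\ge1$, and $\epsilon\le1/\gamma$. Then*
$$
\rho\ \ge\ m\log_2\ln(1/\epsilon)-m\log_2(4\ln\gamma)+N(m,\gamma). \tag{5}
$$
*One third of this bound holds for the expected cost of randomized policies that always have accuracy $C\epsilon$, even when the input is fixed in advance.*

Letting $\gamma\downarrow1$ shows that $\rho=\infty$ for $C=1$. For every larger slack, the two theorems meet.

**Corollary 1.** *For fixed $m$, $\Delta$, and $C>1$, as $\epsilon\to0$ and uniformly in $d$,*
$$
\rho=m\log_2\ln(1/\epsilon)+O(1).
$$
*Moreover, fix $\Delta$ and let $B=\limsup_{\epsilon\to0}\big(\rho-m\log_2\ln(1/\epsilon)\big)$. As $m\to\infty$:*

*(a) if $C>1$ is fixed, then $B=e^{\Theta(m)}$;*

*(b) if $C=C(m)\ge2$, then $B$ is bounded above by a polynomial in $m$ if and only if $C=\Omega(\sqrt m)$.*

## V. Analytical Evaluations

All three examples have $\Delta=d=1$.

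### A. Fixed thresholds

Let $h_k(\omega)=A_k\omega$ on $[-2,2]$, and let $p_k$ be uniform on $[b_k-1,b_k+1]$. For a gradient tolerance $\delta<1$ and parameters $\eta\in[0,1]$ and $\nu>0$, the policy of [1] transmits whenever $\sup|p_k-p'|>\nu$ or $\int|h_k-h'|>\eta\delta/\nu$. Primes denote the last transmitted data.

If $\nu<1/2$, let $A_k=0$ and let $b_k$ alternate between $0$ and $1$. If $\nu\ge1/2$, let $b_k=0$ and let $A_k$ alternate between $0$ and $1$, so that the integral equals $4$. In both cases the policy transmits at every step, while $\mathrm{OPT}=1$. Hence no fixed choice of $\eta$ and $\nu$ has a finite ratio.

### B. One-sided adaptation

Suppose the condition $|z|_{\rm S}\le1$ is removed from (3), so that the zone is determined by the stored gradients alone. Let $b_k=0$. For each $i\le m$, present the rows $\epsilon(2\kappa)^se_i^\top$ for $s=1,\dots,\lfloor\Lambda/\ln2\kappa\rfloor$, in increasing order of $s$. Each row violates (R) at $z=e_i/(\epsilon(2\kappa)^{s-1})$. The cost is $m\lfloor\Lambda/\ln2\kappa\rfloor$, while $\mathrm{OPT}=1$. The second condition in (3) thus accounts for an exponential improvement in the dependence on $\Lambda$.

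### C. One moment

For $m=1$, let $\alpha=\max K$ and $\beta=\max L$. Then $\sigma_1=\alpha\beta$ and $|Q|=\sqrt{\beta/\alpha}$. While $\sigma_1\le e^{-4c}$, the interval $Z$ has half-width $\sqrt{\beta/\alpha}$. This is the geometric mean of the room needed so far, $\beta$, and the room still available, $1/\alpha$.

## VI. Proofs

### A. Setting Up the Analysis

In this subsection we work on one link.

**Lemma 1.** *For compatible $\mathcal A$ and $\mathcal B$:*

*(a) $|a^\top\ell|\le1$ for all $a\in K$ and $\ell\in L$;*

*(b) $S\preceq mS_*$ for all $S\in\mathcal M(K)$, and $T\preceq mT_*$ for all $T\in\mathcal M(L)$;*

*(c) $|a|_{\rm R}\le1$ for all $a\in K$.*

*Proof.* (a) Assumption 2 gives $K\subseteq\mathbb B$ and $L\subseteq\epsilon^{-1}\mathbb B$. This settles the cases $a\in\epsilon\mathbb B$ and $\ell\in\mathbb B$. The remaining case is compatibility.

(b) This is the argument of [8]. For $a\in K$, the derivative of $\ln\det((1-t)S_*+taa^\top)$ at $t=0$ is $a^\top S_*^{-1}a-m$, and it cannot be positive. Hence $aa^\top\preceq mS_*$, and we take convex combinations. The proof for $T$ is the same.

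(c) By (2) and the preceding step, $|a|_{\rm R}^2\le e^{-4c}\sum_i\bar a_i^2/\sigma_i=e^{-4c}a^\top S_*^{-1}a\le me^{-4c}\le1$. ∎

We measure progress at scale $\xi$ by
$$
\psi(\xi)=\max_{S\in\mathcal M(K),\,T\in\mathcal M(L)}\ \tfrac12\ln\det(I+e^{2\xi}ST).
$$
This determinant equals $\det(I+e^{2\xi}T^{1/2}ST^{1/2})$. It is symmetric in $S$ and $T$, and nondecreasing in each for the semidefinite order.

Consider an enlargement of $(\mathcal A,\mathcal B)$ that remains compatible, and mark the new objects with primes. Since $K\subseteq K'$ and $L\subseteq L'$, we have $\psi'\ge\psi$. Call the enlargement *informative* if
$$
|a|_{\rm R}>\theta/2\ \text{ for some }a\in K',\qquad\text{or}\qquad |\ell|_{\rm S}>\theta/2\ \text{ for some }\ell\in L',
$$
where the seminorms are those in force before the enlargement.

**Lemma 2.** *For each informative enlargement there is $y\ge4c$ such that, for all $\xi$,*
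$$
\psi'(\xi)-\psi(\xi)\ge\big(\min\{\xi,y\}-y/2-c\big)_+ .
$$

*Proof.* Interchanging $(K,S_*,Q)$ with $(L,T_*,Q^{-\top})$ swaps the two cases, so assume $|a|_{\rm R}>\theta/2$ with $a\in K'$. Choose $i\in U$ with $\bar a_i^2>\theta^2/(4m)$, and let $y=\ln(1/\sigma_i)\ge4c$.

Fix $\xi$, and let $S$ and $T$ attain $\psi(\xi)$. Put
$$
\lambda=\frac m{m+1},\qquad \tilde T=T+\frac{T_*}m,\qquad W=S+e^{-2\xi}\tilde T^{-1}.
$$
Then $\lambda(S+aa^\top/m)\in\mathcal M(K')$ and $\lambda\tilde T\in\mathcal M(L')$. For a matrix $X$ with nonnegative eigenvalues,
$$
\det(I+\lambda^2X)\ge\lambda^{2m}\det(I+X)\ge e^{-2}\det(I+X).
$$
Also, $I+e^{2\xi}(S+aa^\top/m)\tilde T=(W+aa^\top/m)\,e^{2\xi}\tilde T$. The matrix determinant lemma and $\tilde T\succeq T$ now give
$$
e^{2\psi'(\xi)}\ge e^{-2}\det(I+e^{2\xi}S\tilde T)\Big(1+\frac{a^\top W^{-1}a}m\Big)\ge e^{2\psi(\xi)}\,\frac{a^\top W^{-1}a}{e^2m}.
$$
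By Lemma 1(b), $\tilde T\succeq T_*/m$, and (2),
$$
W\preceq m(S_*+e^{-2\xi}T_*^{-1})=m\,Q^{-1}(\Sigma+e^{-2\xi}\Sigma^{-1})Q^{-\top}.
$$
Keeping only coordinate $i$, we obtain
$$
a^\top W^{-1}a\ge\frac{\bar a_i^2}{m(e^{-y}+e^{y-2\xi})}\ge\frac{\theta^2}{8m^2}\,e^{2\min\{\xi,y\}-y}.
$$
Finally, $\theta^2/(8e^2m^3)\ge\theta^2/(64m^4)=e^{-2c}$. Taking logarithms and recalling that $\psi'\ge\psi$ proves the claim. ∎

**Lemma 3.** *An increasing chain of compatible pairs contains at most $m\log_2\Lambda+6m$ informative enlargements.*

*Proof.* For $3c\le u\le v$, Fubini's theorem gives
$$
\int_{3c}^\infty\frac{(\min\{\xi,v\}-u)_+}{(\xi-2c)^2}\,d\xi=\int_u^v\frac{ds}{s-2c}=\ln\frac{v-2c}{u-2c}. \tag{6}
$$
Let $\psi_0$ belong to the first pair of the chain, and define
$$
\Phi=\int_{3c}^\infty\frac{\psi(\xi)-\psi_0(\xi)}{(\xi-2c)^2}\,d\xi .
$$
This potential starts at zero and never decreases. By Lemma 2 and (6), with $u=y/2+c$ and $v=y$, each informative enlargement raises it by at least
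$$
\ln\frac{y-2c}{y/2-c}=\ln2 .
$$

It remains to bound $\Phi$. Lemma 1(a) implies $\operatorname{tr}(ST)\le1$ for all admissible $S$ and $T$, so the eigenvalues of $ST$ lie in $[0,1]$. Since $c\ge\ln4$, for $\xi\ge0$ we have
$$
\psi(\xi)\le\tfrac m2\ln(1+e^{2\xi})\le m(\xi+c/4).
$$
The choice $S=\epsilon^2I/m$, $T=I/m$ is always admissible, so
$$
\psi_0(\xi)\ge m(\xi-\Lambda-\ln m)_+\ge m(\xi-\Lambda-3c)_+ .
$$
For $\xi\ge3c$, these bounds yield
$$
\psi(\xi)-\psi_0(\xi)\le m\Big(\frac{13c}4+\big(\min\{\xi,3c+\Lambda\}-3c\big)\Big).
$$
By (6), $\Phi\le m\big(13/4+\ln(1+\Lambda/c)\big)\le m\big(13/4+\ln2\Lambda\big)$, where we used $\Lambda\ge1$. Division by $\ln2$ completes the proof. ∎

The next lemma bounds the uninformative exchanges started by the node.

**Lemma 4.** *Let $M\ge1$, and let $a_1,w_1,\dots,a_n,w_n\in\mathbb R^m$ satisfy*
$$
a_t^\top w_t\ge q,\qquad |a_s^\top w_t|\le1\ \text{ for } s<t,\qquad |a_s^\top w_t|\le M\ \text{ for all } s,t.
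$$
*Then $n\le2rD\ln M$.*

*Proof.* Since $q\ge7$ and $r\ge49m/q^2$, we have $1+m/r\le2q^2/49$. Therefore
$$
7D\le\big(7e(1+m/r)\big)^r\le q^{2r}. \tag{7}
$$
The tensors $\hat a_t=a_t^{\otimes r}$ span a space of dimension at most $D$. We work in this space, and let $\hat w_t$ be the orthogonal projection of $w_t^{\otimes r}$ onto it. Then $\hat a_s^\top\hat w_t=(a_s^\top w_t)^r$.

Let $G_*\succ0$ maximize the determinant over $\mathcal M(\{\hat a_1,\dots,\hat a_n\})$. Define
$$
G_0=M^{-2r}G_*,\qquad G_t=\frac D{D+1}\Big(G_{t-1}+\frac{\hat a_t\hat a_t^\top}D\Big).
$$
The matrix $G_{t-1}$ is a convex combination of $G_0$ and the matrices $\hat a_s\hat a_s^\top$ with $s<t$. The hypotheses thus give $\hat w_t^\top G_{t-1}\hat w_t\le1$. By the Cauchy–Schwarz inequality and (7), $\hat a_t^\top G_{t-1}^{-1}\hat a_t\ge q^{2r}\ge7D$. Hence
$$
\det G_t\ge 8e^{-1}\det G_{t-1}\ge e\det G_{t-1}.
$$
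Because $G_0\preceq G_*$, the matrix $G_n$ is dominated by a member of $\mathcal M(\{\hat a_1,\dots,\hat a_n\})$. It follows that $e^n\det G_0\le\det G_*\le M^{2rD}\det G_0$. ∎

### B. Proof of Theorem 1

*Accuracy.* At the end of time $k$, every link satisfies
$$
b_{j,k}\in\mathcal P_j+\theta\epsilon Z_j,\qquad \|A_{j,k}z\|\le\kappa\ \text{ for all } z\in Z_j.
$$
On a link without an exchange, these are the tests of step 1. On a link with an exchange, they follow from $b_{j,k}\in\mathcal P_j$, $0\in Z_j$, and $A_{j,k}\in\mathcal A_j$.

Thus $g_k$ is within $\Delta\theta\kappa\epsilon=(C-1)\epsilon$ of a point of $\sum_jA_{j,k}\mathcal P_j$. After step 3 this set has radius at most $\epsilon$, so $\|\tilde g_k-g_k\|\le C\epsilon$.

*Phases and epochs.* A *phase* of link $j$ begins at time $1$ and at each reset of that link in step 2. An *epoch* begins at time $1$ and whenever the condition of step 3 holds. Fix an optimal zone schedule.

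If consecutive phases of link $j$ begin at $k<k'$, there are $s,t,t'\in[k,k']$ with $\|A_{j,s}(b_{j,t}-b_{j,t'})\|>2\epsilon$. A zone that stayed constant on $[k,k']$ would contain both vectors and violate (1) at time $s$. So the zone of link $j$ changes in $(k,k']$. Charging first phases to the initial zones, the total number of phases over all links is at most $\mathrm{OPT}$.

If consecutive epochs begin at $k<k'$, the sets $\mathcal P_j$ that trigger step 3 at time $k'$ consist of vectors observed during $[k,k']$. If no zone changed in $(k,k']$, then $\mathcal P_j\subseteq\mathcal Z_{j,k'}$ for all $j$, contradicting (1). So there are at most $\mathrm{OPT}$ epochs.

On each link, cut time into *stretches* at the beginnings of its phases and of the epochs. There are at most $(\Delta+1)\mathrm{OPT}$ stretches in total, and each begins with one exchange. Call all other exchanges *ordinary*. An ordinary exchange is caused by (S) or (R), and it enlarges the stored sets compatibly.

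Fix a link and a phase, and drop the index $j$. Let $K^{\rm f}$ be the last value of $K$ in this phase. For an ordinary exchange at time $k$, unprimed objects refer to the state just before it. We distinguish three types.

*Type I: the enlargement is informative.* By Lemma 3, there are at most $m\log_2\Lambda+6m$ such exchanges in the phase.

*Type II: it is not informative, and (S) holds.* For any $b\in\mathcal P$, put $z=(b_k-b)/(\theta\epsilon)$. Since $\theta z/2\in L'$, we have $|z|_{\rm S}\le1$. But $z\notin Z$ by (S), so $|a^\top z|>1$ for some $a\in K$. In the norm $\|v\|_{\rm f}=\max_{a\in K^{\rm f}}|a^\top v|$, this gives
$$
\|b_k-b\|_{\rm f}>\theta\epsilon\quad\text{for all } b\in\mathcal P .
$$
By Lemma 1(a), all vectors stored in the phase are within $2\epsilon$ of each other in this norm. Type II is therefore impossible if $\theta=2$.

If $\theta<2$, the balls of radius $\theta\epsilon/2$ around the type II vectors of one stretch are disjoint, and they lie in a ball of radius $2\epsilon+\theta\epsilon/2$. Comparing volumes, each stretch has at most $\Pi$ exchanges of type II.

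*Type III: it is not informative, and (S) fails.* Then (R) holds, so there are $z\in Z$ and $a=A_k^\top u\in K'$ with $a^\top z>\kappa$. Define $w$ by $\check w_i=\check z_i/2$ for $i\notin U$, and $\check w_i=0$ for $i\in U$. For every vector $v$,
$$
|v^\top z-2v^\top w|\le|v|_{\rm R}\,|z|_{\rm S}\le|v|_{\rm R}.
$$
Since $|a|_{\rm R}\le\theta/2\le1$, we obtain $a^\top w\ge(\kappa-1)/2=q$. For $v\in K$, (3) and Lemma 1(c) give $|v^\top w|\le1$.

Now let $v\in K^{\rm f}$. Lemma 1(a), applied at the end of the phase, gives $v^\top T_*v\le1$. By (3), $z^\top S_*z\le1$. Hence, by (2) and the Cauchy–Schwarz inequality,
$$
|v^\top w|\le e^{4c}\sum_{i\notin U}\sigma_i|\bar v_i\check z_i|\le e^{4c}\,(v^\top T_*v)^{1/2}(z^\top S_*z)^{1/2}\le e^{4c}.
$$
The vector $a$ stays in $K$ for the rest of the phase. The pairs $(a,w)$ of the type III exchanges, in chronological order, therefore satisfy Lemma 4 with $M=e^{4c}$. There are at most $8crD$ of them in the phase.

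*Total.* Each phase has at most $m\log_2\Lambda+6m+8crD$ exchanges of types I and III. Each stretch has at most $1+\Pi$ other exchanges. Summing gives the stated cost.

*Size of $H$.* If $\tau\le1$, then $q=7$, $r=m$, $D\le4^m$, and $\theta=\tau/15$. This gives the first line of (4).

If $\tau\ge1$, then $c=O(\ln2m)$ and $\tau/5\le q\le7\tau$. Either $r=1$ and $rD=m$, or $r\le\min\{m,98m/q^2\}$ and, by (7),
$$
rD\le m\exp(196\,m\ln q/q^2).
$$
Moreover, $\Pi\le61^m$, and $\Pi=0$ once $\tau\ge30$. This gives the second line.

If $\tau\ge30\sqrt m$, then $r=1$ and $\Pi=0$, which gives the third. ∎

### C. Proof of Theorem 2

All data on links $j\ge2$ are zero. A *probe* is a pair $a,b\in\mathbb B$ with $a^\top b=\gamma\epsilon$. It offers three possible inputs for link 1 at the next time step:
$$
(e_1a^\top,\,0),\qquad(0,\,b),\qquad(0,\,-b).
$$
We say that the first *shows $a$* and that the other two *show $b$*.

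Whatever the past, at least one of the three causes an exchange. Otherwise the node starts no exchange on seeing $e_1a^\top$, and the neighbor starts none on seeing $\pm b$. Both inputs $(e_1a^\top,\pm b)$ would then pass in silence and produce the same output. Their correct values are $2\gamma\epsilon>2C\epsilon$ apart, which contradicts the accuracy. At each probe, we choose an input that causes an exchange.

Let $J=\lfloor\log_2(1+\Lambda/\ln\gamma)\rfloor-1\ge0$. A *round* consists of two stages.

*First stage.* For each coordinate $i\le m$, start with the integer interval $\{0,\dots,2^{J+1}-2\}$. With $s$ the median of the current interval, use the probe
$$
a=\gamma^{-s}e_i,\qquad b=\epsilon\gamma^{s+1}e_i .
$$
Both vectors lie in $\mathbb B$ by the choice of $J$. If $a$ is shown, keep the integers below $s$. Otherwise keep those above $s$. After $J$ probes, one integer $s_i$ remains. It is smaller than every index at which $a$ was shown, and larger than every index at which $b$ was shown.

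*Second stage.* Take $N(m,\gamma)$ unit vectors as in the definition of $N$. For each such vector $u$, use the probe
$$
a_u=\sum_i\gamma^{-s_i}u_ie_i,\qquad b_u=\epsilon\sum_i\gamma^{s_i+1}u_ie_i .
$$
These vectors lie in $\mathbb B$ and satisfy $a_u^\top b_v=\gamma\epsilon\,u^\top v$.

We claim that $|a^\top b|\le\epsilon$ whenever $a$ and $b$ were both shown in the round.

- If both come from the second stage, they belong to distinct vectors $u$ and $v$, and $|u^\top v|\le1/\gamma$.
- Otherwise at most one coordinate contributes. Its contribution has magnitude at most $\epsilon\gamma^{s'+1-s}$ for integers $s'<s$, which is at most $\epsilon$.

Consequently, the set of all moment vectors occurring in the round is a valid zone for the whole round. After $n$ rounds, $\mathrm{OPT}\le n+\Delta-1$, while the policy has made at least $n\big(mJ+N(m,\gamma)\big)$ exchanges. Since $J\ge\log_2\Lambda-\log_2(4\ln\gamma)$, letting $n\to\infty$ proves (5).

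For a randomized policy, choose among the three inputs uniformly and independently at each probe. The bound on $\mathrm{OPT}$ holds for every outcome. For each fixed value of the policy's random choices, each probe causes an exchange with probability at least $1/3$. By averaging, some fixed input forces one third of the above cost in expectation. ∎

### D. Proof of Corollary 1

The first statement follows from Theorems 1 and 2 with $\gamma=2C$. They also give
$$
N(m,2C)-m\log_2(4\ln2C)\le B\le H .
$$

(a) By Hoeffding's inequality, two independent uniform vectors in $\{\pm m^{-1/2}\}^m$ have inner product exceeding $1/\gamma$ in magnitude with probability at most $2e^{-m/(2\gamma^2)}$. A union bound gives $N(m,2C)\ge\lfloor e^{m/(16C^2)}\rfloor$. The upper bound is (4).

(b) If $C=\Omega(\sqrt m)$, the second line of (4) is polynomial in $m$.

For the converse we use DeVore's construction [13]. For $m\ge4$, choose a prime $p\in[\sqrt m/2,\sqrt m]$ and put $t=\lfloor p/(2C)\rfloor$. The graphs of two distinct polynomials of degree at most $t$ over $\mathbb F_p$ share at most $t$ points. Their normalized indicator vectors in $\mathbb R^{p^2}$ thus have inner product in $[0,1/(2C)]$. Hence
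$$
N(m,2C)\ge p^{t+1}\ge(\sqrt m/2)^{\sqrt m/(4C)} .
$$
Along any subsequence with $C/\sqrt m\to0$, this exceeds every polynomial in $m$, while the subtracted term is $O(m\ln m)$. ∎

## VII. Conclusions

We have determined the cost of choosing utility-based triggers online, up to an additive term independent of the accuracy. It is one bisection on a logarithmic scale per moment of the noise. A two-sided trigger of the kind introduced in [1] attains it, once the scalar threshold is replaced by a balanced seminorm computed from past messages.

Some questions remain. Our bounds on the exponent of the additive term differ by a factor of order $\ln C$, and we have not shown that the dependence on $\Delta$ is tight. For randomized policies, the leading coefficient lies between $m/3$ and $m$. Finally, we count exchanges of real-valued data, and make no claim about bits or running time. In particular, test (R) is a convex program for $d=1$ but a norm maximization in general.
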